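\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Sharp worst-case error bounds for the Krylov subspace \\ approximation of bivariate matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensorized Arnoldi method approximates an analytic bivariate matrix function applied to a rank-one matrix. Its known general error bounds involve the best bivariate polynomial approximation on the product of two numerical ranges. We show that it suffices to approximate in one variable at a time, with the other variable fixed. The resulting bound is never larger than the best previous bound of this type, and for suitable functions it is smaller by a factor that grows logarithmically with the number of steps. For every function and all compact convex enclosures of the numerical ranges, it is within a factor $16$ of the worst-case error. Its constant $8$ is the smallest that is valid for all matrices; to show this, we prove that the constant $4$ in the standard bound for the univariate Arnoldi method is optimal. For Hermitian positive definite matrices and two classes of Stieltjes-type functions, we also prove near-optimality on every instance, with a factor depending only on the condition numbers.
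\end{abstract}

\section{Introduction}

Let $A\in\C^{m\times m}$, $B\in\C^{n\times n}$, and let $f(x,y)$ be analytic near the product of their spectra. Substituting left multiplication by $A$ for $x$ and right multiplication by $B^T$ for $y$ produces the \emph{bivariate matrix function} $f\{A,B\}$, which acts on $m\times n$ matrices~\cite{Kressner2014}. The choice $f(x,y)=1/(x+y)$ solves a Sylvester equation, and the divided difference of a univariate function $g$ gives the Fr\'echet derivative of $g(A)$.

Kressner~\cite{Kressner2018} proposed to approximate $f\{A,B\}(cd^T)$ from the tensor product of two Krylov subspaces, of dimensions $k$ and $\ell$. Let $\calE_{k,\ell}(f)$ denote the error of this method, which we recall in Section~\ref{sec:algorithm}. Let $\E_A,\E_B$ be compact sets containing the numerical ranges $\calW(A),\calW(B)$, and let $\|\cdot\|_\infty$ be the maximum norm on $\E_A\times\E_B$. The main result of~\cite{Kressner2018}, Theorem~4.3, has the form
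\begin{equation}\label{eq:old}
 \|\calE_{k,\ell}(f)\|_F\le 2M\|c\|_2\|d\|_2\,E_{k,\ell}(f),\qquad
 E_{k,\ell}(f):=\min_{p\in\Pi_{k-1,\ell-1}}\|f-p\|_\infty,
\end{equation}
where $\Pi_{k-1,\ell-1}$ consists of the polynomials of degree less than $k$ in $x$ and less than $\ell$ in $y$. Later progress has concerned $M$, which originally depended on the geometry of the sets. Building on~\cite{CrouzeixPalencia}, Crouzeix and Kressner~\cite{CrouzeixKressner} obtained $M=(1+\sqrt2)^2$. Crouzeix's conjecture has since been proved for scalar~\cite{Jin,LoristSchwenninger}, vector-valued~\cite{AhagCzyzVirtanen}, and matrix-valued~\cite{OpenAI} functions. With the last of these results, the argument of~\cite{CrouzeixKressner} immediately gives $M=4$. We therefore regard~\eqref{eq:old} with $2M=8$ as the state of the art.

In this work, we improve the other factor, $E_{k,\ell}(f)$. Write $\|g\|_\E=\max_\E|g|$ and $E_k(g;\E)=\min_{p\in\Pi_{k-1}}\|g-p\|_\E$, where $\Pi_{k-1}$ consists of the univariate polynomials of degree less than $k$. The \emph{partial approximation errors} of $f$ are
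\[
 \alpha_k(f):=\max_{y\in\E_B}E_k\big(f(\cdot,y);\E_A\big),\qquad
 \beta_\ell(f):=\max_{x\in\E_A}E_\ell\big(f(x,\cdot);\E_B\big).
\]
For $f$ analytic near $\E_A\times\E_B$, we prove that
\begin{equation}\label{eq:new}
 \|\calE_{k,\ell}(f)\|_F\le 8\|c\|_2\|d\|_2\big(\alpha_k(f)+\beta_\ell(f)\big).
\end{equation}
Theorem~\ref{thm:main} is a slightly stronger estimate that contains both~\eqref{eq:new} and~\eqref{eq:old} with $2M=8$. The following results describe what is gained and how little room remains.
\begin{enumerate}
 \item Let $\E_A,\E_B$ be convex. For \emph{every} $f,k,\ell$, there are matrices with numerical ranges in these sets and unit vectors $c,d$ for which the error is at least $\max\{\alpha_k(f),\beta_\ell(f)\}$. Hence~\eqref{eq:new} determines the worst-case error up to a factor $16$ (Theorem~\ref{thm:lower}).
 \item No choice of $M$ gives~\eqref{eq:old} this property. On any two convex sets with more than one point each, there are polynomials for which $E_{k,\ell}$ exceeds $\alpha_k+\beta_\ell$ by a factor of at least $\frac1{16}\log\min\{k,\ell\}$ (Theorem~\ref{thm:gap}).
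 \item As a constant valid for all matrices and all $k,\ell$, the number $8$ cannot be lowered, either in~\eqref{eq:old} or in front of one of the terms in~\eqref{eq:new} (Theorem~\ref{thm:constant}). This does not follow from the sharpness of Crouzeix's inequality alone. One needs a matrix and its Arnoldi compression to be nearly extremal for the same polynomial and the same vector, with results of opposite sign. Such matrices are constructed in the appendix.
\end{enumerate}
Our analysis also carries other univariate error bounds over to two variables. For Hermitian positive definite $A$ with condition number $\kappa$, we deduce from a theorem of Chen and Persson~\cite{ChenPersson} that the error for the Fr\'echet derivative of $A^{\pm1/2}$ or $\log A$ is within a factor $\sqrt\kappa$ of the smallest error attainable in the tensorized subspace; see Section~\ref{sec:frechet}.

The proof of~\eqref{eq:new} combines two existing ideas. Treating a bivariate function as a matrix-valued function of one variable is the approach of~\cite{CrouzeixKressner}. Changing one variable at a time is standard for tensor product interpolation, and related reductions to univariate errors have been used for functions with particular integral representations~\cite{BenziSimoncini,Kandolf,MasseiRobol,SimonciniDruskin}. Partial approximation errors go back to Bernstein~\cite{Bernstein}, who showed that on intervals they control $E_{k,\ell}$ up to a logarithmic factor. The need for such a factor is known from work of Temlyakov~\cite{Temlyakov1975}; see also~\cite{Temlyakov1983} for the bidisk. Theorem~\ref{thm:gap} is a version of this phenomenon for arbitrary convex sets. To our knowledge, the two-sided error estimate for general $f$ and the optimality of the constants are new.

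\section{Preliminaries}\label{sec:prelims}

The following assumption is in force throughout.
\begin{assumption}\label{ass}
The sets $\E_A,\E_B\subset\C$ are compact, the sets $\Omega_A,\Omega_B\subset\C$ are open, $\calW(A)\subset\E_A\subset\Omega_A$, $\calW(B)\subset\E_B\subset\Omega_B$, and $f$ is analytic on $\Omega_A\times\Omega_B$.
\end{assumption}
\noindent With contours $\Gamma_A\subset\Omega_A$ and $\Gamma_B\subset\Omega_B$ around the spectra, one has
\begin{equation}\label{eq:contour}
 f\{A,B\}(C)=\frac1{(2\pi\ii)^2}\oint_{\Gamma_A}\oint_{\Gamma_B}f(x,y)(xI-A)^{-1}C(yI-B^T)^{-1}\dd y\dd x.
\end{equation}
We write $f(A,y)$ for the univariate function $f(\cdot,y)$ evaluated at $A$, and similarly $f(x,B)$. For an analytic function $r:\Omega_B\to\C^m$ and $d\in\C^n$, we set
\[
 r[B,d]:=\frac1{2\pi\ii}\oint_{\Gamma_B}r(y)\,d^T(yI-B^T)^{-1}\dd y\in\C^{m\times n}.
\]
Carrying out one of the two integrations in~\eqref{eq:contour} gives
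\begin{equation}\label{eq:slices}
 f\{A,B\}(cd^T)=\big(f(A,\cdot)c\big)[B,d]=\Big(\big(f(\cdot,B)d\big)[A,c]\Big)^T.
\end{equation}
If $B$ is normal, with eigenvalues $\mu_j$ and orthonormal eigenvectors $q_j$, then $r[B,d]=\sum_j(q_j^*d)\,r(\mu_j)q_j^T$ and hence
\begin{equation}\label{eq:normal}
 \|r[B,d]\|_F^2=\sum_j|q_j^*d|^2\,\|r(\mu_j)\|_2^2.
\end{equation}

For general $B$, we use the vector-valued Crouzeix inequality of \AA hag, Czy\.z, and Virtanen~\cite[Theorem~1.5]{AhagCzyzVirtanen}, which is also contained in~\cite{OpenAI}: if $r_1,\ldots,r_m$ are analytic near $\calW(B)$, then
\begin{equation}\label{eq:column}
 \sum_{i=1}^m\|r_i(B)d\|_2^2\le4\|d\|_2^2\max_{y\in\calW(B)}\sum_{i=1}^m|r_i(y)|^2.
\end{equation}

\begin{lemma}\label{lem:norm}
It holds that $\|r[B,d]\|_F\le K\|d\|_2\max_{y\in\calW(B)}\|r(y)\|_2$, with $K=1$ for normal $B$ and $K=2$ in general.
\end{lemma}
\begin{proof}
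The normal case follows from~\eqref{eq:normal}. In general, the $i$th row of $r[B,d]$ is $(r_i(B)d)^T$, so~\eqref{eq:column} applies.
\end{proof}
\noindent The recent result~\eqref{eq:column} only affects the size of our constants. With~\cite[Theorem~2.3]{CrouzeixKressner} in its place, the lemma holds with $K=1+\sqrt2$.

\section{Algorithm}\label{sec:algorithm}

Let $c\in\C^m$ and $d\in\C^n$ be nonzero, let $k,\ell\ge1$, and let $\calK_k(A,c)=\{p(A)c:p\in\Pi_{k-1}\}$. Algorithm~1 of~\cite{Kressner2018} consists of the following steps.
\begin{enumerate}
 \item Use the Arnoldi process to obtain orthonormal bases $U_k$ of $\calK_k(A,c)$ and $V_\ell$ of $\calK_\ell(B,d)$.
 \item Form $G_k=U_k^*AU_k$, $H_\ell=V_\ell^*BV_\ell$, $\tilde c=U_k^*c$, and $\tilde d=V_\ell^*d$.
 \item Output $U_kX_{k,\ell}V_\ell^T$, where $X_{k,\ell}=f\{G_k,H_\ell\}(\tilde c\tilde d^T)$.
\end{enumerate}
We allow the subspaces to have dimensions smaller than $k$ and $\ell$, in which case the bases have fewer columns. The error
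\[
 \calE_{k,\ell}(f):=f\{A,B\}(cd^T)-U_kX_{k,\ell}V_\ell^T
\]
is linear in $f$. Note that $\calW(G_k)\subset\calW(A)$, $\calW(H_\ell)\subset\calW(B)$, $\|\tilde c\|_2=\|c\|_2$, and $\|\tilde d\|_2=\|d\|_2$.

We set $K_A=1$ if both $A$ and $G_k$ are normal, as happens for Hermitian $A$, and $K_A=2$ otherwise. The constant $K_B$ is defined in the same way. Normality of $A$ does not imply normality of $G_k$. The latter is also needed in the proof of the smaller constants stated for normal matrices in~\cite[Theorem~4.3]{Kressner2018}.

\section{Error splitting and convergence analysis}\label{sec:convergence}

We first recall the univariate error bound. We then express the bivariate error exactly through univariate errors, and only afterwards pass to polynomial approximation.

\begin{lemma}\label{lem:uni}
If $g$ is analytic on $\Omega_A$, then
\[
 \|g(A)c-U_kg(G_k)\tilde c\|_2\le2K_A\|c\|_2\,E_k(g;\E_A).
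\]
\end{lemma}
\begin{proof}
This is the usual argument. For $p\in\Pi_{k-1}$ one has $p(A)c=U_kp(G_k)\tilde c$; see~\cite{Saad}. We may thus replace $g$ by $g-p$ on the left and apply Lemma~\ref{lem:norm}, for scalar functions, to $A$ and to $G_k$.
\end{proof}

\begin{lemma}\label{lem:split}
Define the analytic vector-valued functions
\[
 r_A(y):=f(A,y)c-U_kf(G_k,y)\tilde c,\qquad r_B(x):=f(x,B)d-V_\ell f(x,H_\ell)\tilde d.
\]
Then $\calE_{k,\ell}(f)=r_A[B,d]+U_k\big(r_B[G_k,\tilde c]\big)^T$, and
\begin{equation}\label{eq:transfer}
 \|\calE_{k,\ell}(f)\|_F\le K_B\|d\|_2\max_{y\in\calW(B)}\|r_A(y)\|_2+K_A\|c\|_2\max_{x\in\calW(G_k)}\|r_B(x)\|_2.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y=U_k\,f\{G_k,B\}(\tilde cd^T)$. The first identity in~\eqref{eq:slices}, used for the pairs $(A,B)$ and $(G_k,B)$, gives $f\{A,B\}(cd^T)-Y=r_A[B,d]$. The second identity, used for $(G_k,B)$ and $(G_k,H_\ell)$, gives
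\[
 Y=U_k\Big(\big(f(\cdot,B)d\big)[G_k,\tilde c]\Big)^T,\qquad
 U_kX_{k,\ell}V_\ell^T=U_k\Big(\big(V_\ell f(\cdot,H_\ell)\tilde d\big)[G_k,\tilde c]\Big)^T.
\]
The difference of these two matrices is $U_k(r_B[G_k,\tilde c])^T$. This proves the formula, and~\eqref{eq:transfer} follows from Lemma~\ref{lem:norm}.
\end{proof}

The order of these steps matters. The best approximation of $f(\cdot,y)$ is in general not analytic in $y$, so Lemma~\ref{lem:norm} cannot be applied to it. The Arnoldi error $r_A(y)$ is analytic in $y$, and once~\eqref{eq:transfer} is available a different polynomial may be chosen for each $y$.

To state the main result, we define
\[
 \varepsilon_{k,\ell}(f):=\inf_h\big(\|f-h\|_\infty+\alpha_k(h)+\beta_\ell(h)\big),
\]
where $h$ ranges over the analytic functions on $\Omega_A\times\Omega_B$. The choices $h\in\Pi_{k-1,\ell-1}$ and $h=f$ show that
\begin{equation}\label{eq:compare}
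 \varepsilon_{k,\ell}(f)\le\min\big\{E_{k,\ell}(f),\ \alpha_k(f)+\beta_\ell(f)\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\[
 \|\calE_{k,\ell}(f)\|_F\le2K_AK_B\|c\|_2\|d\|_2\,\varepsilon_{k,\ell}(f)
 \le2K_AK_B\|c\|_2\|d\|_2\big(\alpha_k(f)+\beta_\ell(f)\big).
\]
The constant $2K_AK_B$ is at most $8$. It is at most $4$ if one of $A,B$ is Hermitian, and it equals $2$ if both are.
\end{theorem}
\begin{proof}
We may assume $\|c\|_2=\|d\|_2=1$. Fix $h$ and form $r_A,r_B$ with $h$ in place of $f$. Lemma~\ref{lem:uni}, applied to $h(\cdot,y)$ and to $h(x,\cdot)$, yields
\[
 \|r_A(y)\|_2\le2K_A\alpha_k(h)\quad(y\in\E_B),\qquad
 \|r_B(x)\|_2\le2K_B\beta_\ell(h)\quad(x\in\E_A).
\]
By~\eqref{eq:transfer}, $\|\calE_{k,\ell}(h)\|_F\le2K_AK_B(\alpha_k(h)+\beta_\ell(h))$.

For the remainder $e=f-h$, we use~\eqref{eq:slices} and apply Lemma~\ref{lem:norm} twice, as in~\cite{CrouzeixKressner}:
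\[
 \|e\{A,B\}(cd^T)\|_F\le K_B\max_{y\in\E_B}\|e(A,y)c\|_2\le K_AK_B\|e\|_\infty.
\]
The same bound holds for $e\{G_k,H_\ell\}(\tilde c\tilde d^T)$, so $\|\calE_{k,\ell}(e)\|_F\le2K_AK_B\|e\|_\infty$. Adding the two estimates and taking the infimum over $h$ proves the first inequality. The second is~\eqref{eq:compare}.
\end{proof}

The proof works with any constant $K_A$ for which the estimate of Lemma~\ref{lem:norm}, with the maximum taken over $\E_A$, holds for both $A$ and $G_k$, and likewise for $K_B$. In particular, the Cauchy integral constants of~\cite[Lemma~4.2(c)]{Kressner2018} can be used when they are smaller.

\section{Sharpness}\label{sec:sharp}

We begin by showing that Theorem~\ref{thm:main} has the right order for each individual function. Let $\mathrm{wc}_{k,\ell}(f)$ denote the supremum of $\|\calE_{k,\ell}(f)\|_F$ over all matrices $A,B$ of any size with $\calW(A)\subset\E_A$, $\calW(B)\subset\E_B$, and over all unit vectors $c,d$.

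\begin{theorem}\label{thm:lower}
Let $\E_A,\E_B$ be compact and convex, and let $f$ be analytic near $\E_A\times\E_B$. Then, for all $k,\ell\ge1$,
\[
 \tfrac12\varepsilon_{k,\ell}(f)\le\max\{\alpha_k(f),\beta_\ell(f)\}\le\mathrm{wc}_{k,\ell}(f)\le8\,\varepsilon_{k,\ell}(f).
\]
The lower bound also holds in the spectral norm, and for any method whose output has the form $U_kYV_\ell^T$.
\end{theorem}
\begin{proof}
By~\eqref{eq:compare}, Theorem~\ref{thm:main}, and symmetry, it suffices to find an instance with error at least $\alpha:=\alpha_k(f)$, and we may assume $\alpha>0$. Choose $y_0\in\E_B$ and $p_*\in\Pi_{k-1}$ such that $e=f(\cdot,y_0)-p_*$ satisfies $\|e\|_{\E_A}=E_k(f(\cdot,y_0);\E_A)=\alpha$. By the characterization of best uniform approximations~\cite{RivlinShapiro}, there are points $x_1,\ldots,x_m\in\E_A$ and weights $\omega_j>0$ with sum $1$ such that
\[
 |e(x_j)|=\alpha\quad\text{for all }j,\qquad
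 \sum_j\omega_j\overline{e(x_j)}\,p(x_j)=0\quad\text{for all }p\in\Pi_{k-1}.
\]
Set $A=\diag(x_1,\ldots,x_m)$ and $c=(\sqrt{\omega_j})_j$. Then $\calW(A)\subset\E_A$ by convexity, and the vector $e(A)c$ has norm $\alpha$ and is orthogonal to $\calK_k(A,c)$. Take any $B$ with $\calW(B)\subset\E_B$ and a unit vector $d$ with $Bd=y_0d$, for instance $B=y_0I$. Then $f\{A,B\}(cd^T)=f(A,y_0)cd^T$, and for every $Y$
\[
 (I-U_kU_k^*)\big(f\{A,B\}(cd^T)-U_kYV_\ell^T\big)=e(A)c\,d^T.
\]
This matrix has spectral and Frobenius norm $\alpha$.
\end{proof}

The early termination of the second Arnoldi process in this proof is inessential. If $\E_B$ is not a single point, take $d$ with equal entries and let $B$ be diagonal with $\ell+1$ distinct eigenvalues in $\E_B$ tending to $y_0$. The norm of the projected error above then tends to $\alpha$.

Next, we show that $E_{k,\ell}(f)$ does not have the right order. The construction places Fej\'er's bounded trigonometric polynomial on an antidiagonal of a double Faber series.

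\begin{theorem}\label{thm:gap}
Let $\E_A,\E_B$ be compact convex sets, each with more than one point, and let $k,\ell\ge2$. There is a polynomial $f$ with
\[
 \alpha_k(f)\le16,\qquad\beta_\ell(f)=0,\qquad E_{k,\ell}(f)\ge\log\min\{k,\ell\}.
\]
\end{theorem}
\begin{proof}
Let $\psi_A(\zeta)=a\zeta+\mathcal O(1)$, $a>0$, map $|\zeta|>1$ conformally onto $\C\setminus\E_A$. The Faber polynomials of $\E_A$ are defined by
\[
 \frac{\zeta\psi_A'(\zeta)}{\psi_A(\zeta)-x}=\sum_{j\ge0}F^A_j(x)\zeta^{-j},
\]
and $F_j^A$ has degree $j$ and leading coefficient $a^{-j}$. For $x$ in the convex set $\E_A$, the left-hand side has positive real part. Herglotz's theorem therefore provides a probability measure $\sigma_x^A$ on the unit circle $\T$ with $F_j^A(x)=2\int\zeta^j\dd\sigma_x^A(\zeta)$ for $j\ge1$; cf.~\cite{KovariPommerenke}. We use the same notation for $B$. With $N=\min\{k,\ell\}-1$, put
\[
 f(x,y)=\sum_{j=1}^N\frac1jF^A_{k+j}(x)F^B_{\ell-j}(y),\qquad
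 \tilde f(x,y)=\sum_{j=1}^N\frac1jF^A_{k-j}(x)F^B_{\ell+j}(y).
\]
The degree of $f$ in $y$ is less than $\ell$, so $\beta_\ell(f)=0$. The degree of $\tilde f$ in $x$ is less than $k$, so $\alpha_k(f)\le\|f-\tilde f\|_\infty$. All indices are positive, and hence
\[
 (f-\tilde f)(x,y)=4\iint\zeta^k\xi^\ell\sum_{j=1}^N\frac{(\zeta/\xi)^j-(\xi/\zeta)^j}{j}\dd\sigma_x^A(\zeta)\dd\sigma_y^B(\xi).
\]
The classical bound $|\sum_{j=1}^N\sin(j\theta)/j|\le2$ gives $\|f-\tilde f\|_\infty\le16$.

Finally, let $p\in\Pi_{k-1,\ell-1}$. The function $\zeta^{-k-\ell}(f-p)(\psi_A(\zeta),\psi_B(\zeta))$ is analytic for $|\zeta|>1$ and tends to $\sum_{j=1}^N1/j\ge\log(N+1)$ as $\zeta\to\infty$. By the maximum principle, this limit is at most $\|f-p\|_\infty$.
\end{proof}

\begin{example}
The gap also occurs for a single entire function. Let $f_i$ be the polynomial above for $k=\ell=2^i$. Choose $\delta_i>0$ decreasing so fast that $f=\sum_{i\ge1}\delta_if_i$ converges locally uniformly on $\C^2$ and $\sum_{j>i}\delta_j\|f_j\|_\infty\le\delta_i$. For $k=2^i$, the polynomials $f_1,\ldots,f_{i-1}$ belong to $\Pi_{k-1,k-1}$. Therefore $\alpha_k(f)+\beta_k(f)\le18\delta_i$, whereas $E_{k,k}(f)\ge(\log k-1)\delta_i$.
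\end{example}

It remains to discuss the constant.

\begin{theorem}\label{thm:constant}
For every $\delta>0$ there are matrices $A,B$, unit vectors $c,d$, integers $k,\ell$, and a polynomial $f$ such that, with $\E_A=\calW(A)$ and $\E_B=\calW(B)$,
\[
 \alpha_k(f)\le E_{k,\ell}(f)\le1,\qquad\beta_\ell(f)=0,\qquad\|\calE_{k,\ell}(f)\|_F\ge8-\delta.
\]
The same holds with the two variables interchanged. It holds with $4$ in place of $8$ if a prescribed one of $A,B$ is required to be Hermitian, and with $2$ if both are.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:four} in the appendix provides $A$, a unit vector $c$, an integer $k$, and a polynomial $p$ with $\|p\|_{\calW(A)}=1$ such that $r=p(A)c-U_kp(G_k)\tilde c$ has norm at least $4-\delta/2$. Let
\[
 B=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad d=e_1,\qquad\ell=2,\qquad f(x,y)=p(x)\,y.
\]
Since $\calW(B)$ is the closed unit disk, $\alpha_k(f)\le E_{k,\ell}(f)\le\|f\|_\infty=1$. Clearly $\beta_\ell(f)=0$. The error equals $r(Bd)^T$ and has norm $2\|r\|_2\ge8-\delta$. Transposition interchanges the variables.

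For Hermitian $A$, use instead $A=\diag(-1,1)$, $c=(1,1)^T/\sqrt2$, $k=1$, and $p(x)=2x^2-1$, which give $r=2c$. For Hermitian $B$, use $B=e_1e_2^T+e_2e_1^T$, for which $\calW(B)=[-1,1]$ and $\|Bd\|_2=1$.
\end{proof}

\section{Application to Fr\'echet derivatives and Stieltjes functions}\label{sec:frechet}

Let $g^{[1]}(x,y)$ denote the divided difference of a univariate analytic function $g$. The Fr\'echet derivative of $g$ at $A$ equals $g^{[1]}\{A,A^T\}$; see~\cite[Theorem~5.1]{Kressner2014}. Running the method with $f=g^{[1]}$, $B=A^T$, and $\ell=k$ gives the approximation studied in~\cite{Kandolf,Kressner2018}.

\begin{corollary}\label{cor:frechet}
Let $g$ be analytic near a compact convex set $\E$ and set $\alpha=\max_{y\in\E}E_k(g^{[1]}(\cdot,y);\E)$. The supremum of the Frobenius norm error of this approximation, over all $A$ with $\calW(A)\subset\E$ and all unit vectors $c,d$, lies between $\alpha$ and $16\alpha$.
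\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}, because $g^{[1]}$ is symmetric and $\calW(A^T)=\calW(A)$. For the lower bound, follow the proof of Theorem~\ref{thm:lower} with $A=B=\diag(x_1,\ldots,x_m,y_0)$, a zero appended to $c$, and $d=e_{m+1}$.
\end{proof}

Bounds based on numerical ranges ignore the distribution of the eigenvalues. Lemma~\ref{lem:split} retains this information. We exploit it for the functions
\begin{equation}\label{eq:stieltjes}
 \text{(i)}\quad f(x,y)=\int_0^\infty\frac{\dd\omega(t)}{x+y+t},\qquad
 \text{(ii)}\quad f(x,y)=\int_0^\infty\frac{\dd\omega(t)}{(x+t)(y+t)},
\end{equation}
where $\omega$ is a positive measure on $[0,\infty)$ with $f(1,1)<\infty$, and $\Omega_A=\Omega_B$ is the open right half-plane. Class (i) corresponds to Stieltjes functions of Kronecker sums. Up to sign, class (ii) contains $g^{[1]}$ for $g(z)=\log z$ and for $g(z)=z^a$ with $0<|a|<1$.

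For Hermitian positive definite $A$ with condition number $\kappa_A$, set $s_A=\frac12(\kappa_A^{1/2}-\kappa_A^{-1/2})$. Improving a result of Schweitzer~\cite{Schweitzer}, Chen and Persson~\cite[Theorem~1]{ChenPersson} proved that every Stieltjes function $g(z)=\int_0^\infty(z+t)^{-1}\dd\mu(t)$, with $\mu\ge0$ and $g(1)<\infty$, satisfies
\begin{equation}\label{eq:cp}
 \|g(A)c-U_kg(G_k)\tilde c\|_2^2\le(1+s_A^2)\,\|(I-U_kU_k^*)g(A)c\|_2^2.
\end{equation}
The following theorem is a bivariate counterpart. For $f(x,y)=1/(x+y)$, an estimate of this kind already follows from Galerkin orthogonality.

\begin{theorem}\label{thm:instance}
Let $A,B$ be Hermitian positive definite and let $f$ have one of the forms~\eqref{eq:stieltjes}. Then
\[
 \|\calE_{k,\ell}(f)\|_F\le\sqrt{1+(s_A+s_B)^2}\;\min_Y\|f\{A,B\}(cd^T)-U_kYV_\ell^T\|_F.
\]
\end{theorem}
\begin{proof}
After decreasing $k,\ell$ if necessary, we may assume that they are the dimensions of the two subspaces. Set $X=f\{A,B\}(cd^T)$, $P=U_kU_k^*$, and $Q=V_\ell V_\ell^*$. The minimum in the statement equals $\Delta=\|X-PXQ^T\|_F$, and both $\|(I-P)X\|_F$ and $\|X(I-Q^T)\|_F$ are at most $\Delta$. Let $Z_1=r_A[B,d]$ and $Z_2=U_k(r_B[G_k,\tilde c])^T$. Lemma~\ref{lem:split} and the Pythagorean theorem give
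\begin{equation}\label{eq:pyth}
 \|\calE_{k,\ell}(f)\|_F^2=\Delta^2+\|P(Z_1+Z_2)Q^T\|_F^2\le\Delta^2+\big(\|PZ_1\|_F+\|Z_2Q^T\|_F\big)^2.
\end{equation}

For $y>0$, the function $f(\cdot,y)$ is a Stieltjes function, and $(I-P)r_A(y)=(I-P)f(A,y)c$. Thus~\eqref{eq:cp} implies $\|Pr_A(y)\|_2\le s_A\|(I-P)f(A,y)c\|_2$. With~\eqref{eq:slices} and~\eqref{eq:normal}, we obtain $\|PZ_1\|_F\le s_A\|(I-P)X\|_F\le s_A\Delta$.

The term $Z_2$ involves $G_k$ rather than $A$. To return to $A$, we show that $\phi(x)=\|r_B(x)\|_2^2$ is completely monotone, that is, $(-1)^i\phi^{(i)}\ge0$ on $(0,\infty)$ for all $i\ge0$. The Arnoldi approximation of $f(x,B)d$ is obtained by interpolating $f(x,\cdot)$ at the eigenvalues $\vartheta_1,\ldots,\vartheta_\ell>0$ of $H_\ell$; see~\cite{Saad}. The interpolation error for $y\mapsto(y+a)^{-1}$ is $(y+a)^{-1}\prod_i(\vartheta_i-y)/(\vartheta_i+a)$. Hence the component of $r_B(x)$ along an eigenvector of $B$ with eigenvalue $\mu$ is a constant multiple of
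\[
 \int_0^\infty\frac{\dd\omega(t)}{(x+t+\mu)\prod_i(x+t+\vartheta_i)}\qquad\text{or}\qquad
 \int_0^\infty\frac{\dd\omega(t)}{(x+t)(t+\mu)\prod_i(t+\vartheta_i)}
\]
in cases (i) and (ii), respectively. These functions are completely monotone. So are their squares, and therefore so is $\phi$.

Let $\sigma$ and $\sigma_k$ be the spectral measures of $(A,c)$ and $(G_k,\tilde c)$. Then $\sigma_k$ is the $k$-point Gauss rule for $\sigma$, and $\phi^{(2k)}\ge0$ implies $\int\phi\dd\sigma_k\le\int\phi\dd\sigma$. Moreover,~\eqref{eq:cp} for $B$ gives
\[
 \|Qr_B(x)\|_2^2\le\frac{s_B^2}{1+s_B^2}\,\phi(x)\le s_B^2\,\|(I-Q)f(x,B)d\|_2^2 .
\]
Using~\eqref{eq:normal} for $G_k$ and for $A$, we conclude that
\[
 \|Z_2Q^T\|_F^2=\int\|Qr_B\|_2^2\dd\sigma_k\le\frac{s_B^2}{1+s_B^2}\int\phi\dd\sigma\le s_B^2\|X(I-Q^T)\|_F^2\le s_B^2\Delta^2.
\]
Inserting both estimates into~\eqref{eq:pyth} completes the proof.
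\end{proof}

For Fr\'echet derivatives we have $B=A^T$, and the factor in Theorem~\ref{thm:instance} becomes $(\kappa_A-1+\kappa_A^{-1})^{1/2}\le\sqrt{\kappa_A}$.

\section{Outlook}

By Theorem~\ref{thm:lower}, a bound that uses only $f$, $k$, $\ell$, the norms of $c,d$, and convex enclosures of the numerical ranges can improve on Theorem~\ref{thm:main} by at most a factor $16$. Some questions about constants remain open. The best constant in terms of $\max\{\alpha_k,\beta_\ell\}$ lies between $8$ and $16$, and we have not determined it. Our extremal matrices have numerical ranges in thin ellipses, so smaller constants may hold for a fixed set such as a disk. We also do not know the optimal factor in Theorem~\ref{thm:instance}.

\begin{thebibliography}{99}
\small
\bibitem{AhagCzyzVirtanen} P.~\AA hag, R.~Czy\.z, and J.~Virtanen, \emph{The complete Crouzeix conjecture in dimension three and the Clou\^atre--Ostermann--Ransford conjecture}, arXiv:2608.27346, 2026.

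\bibitem{BenziSimoncini} M.~Benzi and V.~Simoncini, \emph{Approximation of functions of large matrices with Kronecker structure}, Numer. Math., 135 (2017), pp.~1--26.

\bibitem{Bernstein} S.~N.~Bernstein, \emph{On the best approximation of functions of several variables by means of polynomials or trigonometric sums}, Trudy Mat. Inst. Steklov., 38 (1951), pp.~24--29.

\bibitem{BrownSpitkovsky} E.~S.~Brown and I.~M.~Spitkovsky, \emph{On matrices with elliptical numerical ranges}, Linear Multilinear Algebra, 52 (2004), pp.~177--193.

\bibitem{ChenPersson} T.~Chen and D.~Persson, \emph{Optimal near-optimality bounds for the Lanczos method for matrix functions}, arXiv:2608.07160, 2026.

\bibitem{CrouzeixKressner} M.~Crouzeix and D.~Kressner, \emph{A bivariate extension of the Crouzeix--Palencia result with an application to Fr\'echet derivatives of matrix functions}, arXiv:2007.09784, 2020.

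\bibitem{CrouzeixPalencia} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

\bibitem{Jin} S.~Jin, \emph{The numerical range is a 2-spectral set}, Preprints 202607.1919, 2026.

\bibitem{Kandolf} P.~Kandolf, A.~Koskela, S.~D.~Relton, and M.~Schweitzer, \emph{Computing low-rank approximations of the Fr\'echet derivative of a matrix function using Krylov subspace methods}, arXiv:2008.12926, 2020.

\bibitem{KovariPommerenke} T.~K\H{o}vari and Ch.~Pommerenke, \emph{On Faber polynomials and Faber expansions}, Math. Z., 99 (1967), pp.~193--206.

\bibitem{Kressner2014} D.~Kressner, \emph{Bivariate matrix functions}, Oper. Matrices, 8 (2014), pp.~449--466.

\bibitem{Kressner2018} D.~Kressner, \emph{A Krylov subspace method for the approximation of bivariate matrix functions}, arXiv:1802.05759, 2018.

\bibitem{LiawTreil} C.~Liaw and S.~Treil, \emph{Clark model in general situation}, arXiv:1308.3298, 2013.

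\bibitem{LoristSchwenninger} E.~Lorist and F.~L.~Schwenninger, \emph{A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{MasseiRobol} S.~Massei and L.~Robol, \emph{Rational Krylov for Stieltjes matrix functions: convergence and pole selection}, arXiv:1908.02032, 2019.

\bibitem{OpenAI} OpenAI, \emph{A direct proof of the complete Crouzeix inequality}, preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Pichorides} S.~K.~Pichorides, \emph{On the best values of the constants in the theorems of M.~Riesz, Zygmund and Kolmogorov}, Studia Math., 44 (1972), pp.~165--179.

\bibitem{RivlinShapiro} T.~J.~Rivlin and H.~S.~Shapiro, \emph{A unified approach to certain problems of approximation and minimization}, J. Soc. Indust. Appl. Math., 9 (1961), pp.~670--699.

\bibitem{Saad} Y.~Saad, \emph{Analysis of some Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal., 29 (1992), pp.~209--228.

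\bibitem{Schweitzer} M.~Schweitzer, \emph{Near instance optimality of the Lanczos method for Stieltjes and related matrix functions}, SIAM J. Matrix Anal. Appl., 46 (2025); arXiv:2503.04427.

\bibitem{SimonciniDruskin} V.~Simoncini and V.~Druskin, \emph{Convergence analysis of projection methods for the numerical solution of large Lyapunov equations}, SIAM J. Numer. Anal., 47 (2009), pp.~828--843.

\bibitem{Temlyakov1975} V.~N.~Temlyakov, \emph{Best approximations for functions of two variables}, Dokl. Akad. Nauk SSSR, 223 (1975), pp.~1079--1082.

\bibitem{Temlyakov1983} V.~N.~Temlyakov, \emph{Relations between best approximations of functions analytic in the bidisk}, Trudy Mat. Inst. Steklov., 164 (1983), pp.~189--196.
\end{thebibliography}

\appendix

\section{The optimal constant for the univariate Arnoldi method}

We show that the constant $2K_A=4$ in Lemma~\ref{lem:uni} cannot be lowered. For the tridiagonal matrices used below, the Arnoldi error is governed by a quotient of two Cauchy transforms. This is the normalized Cauchy transform from the theory of rank-one perturbations; see~\cite{LiawTreil} and the references therein. We first make this quotient large and then construct matrices that realize it.

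We write $z=e^{\ii\theta}$ on $\T$ and denote the mean over $\T$ by $\langle\cdot\rangle$. A function on $[-1,1]$ is regarded as a function on $\T$ through $x=\cos\theta$. For a real Chebyshev series $u=\sum_{j\ge0}u_jT_j$ with $\sum_j|u_j|<\infty$, set $\hat u(z)=\sum_ju_jz^j$. Then $\re\hat u=u$ on $\T$. In particular, if $u>0$ then $\hat u$ has no zeros in the closed unit disk. The classical formula for the Cauchy transform of $T_j$ gives
\begin{equation}\label{eq:cauchy}
 \frac1\pi\int_0^\pi\frac{u(\cos\theta)}{x-\cos\theta}\dd\theta=\frac{2z}{1-z^2}\,\hat u(z),\qquad x=\frac{z+z^{-1}}2,\quad0<|z|<1.
\end{equation}

The test functions in the next proof are conformal maps onto sectors, composed with $z^2$. Such maps are familiar from sharp inequalities for conjugate functions~\cite{Pichorides}.

\begin{lemma}\label{lem:cauchy}
Let $0<\lambda<2$. There are even real polynomials $w,q$, with $w>0$ on $[-1,1]$ and $\langle w\rangle=\langle wq^2\rangle=1$, such that $\Phi:=\widehat{qw}/\hat w$ satisfies $\langle w|\Phi|^2\rangle>\lambda^2$.
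\end{lemma}
\begin{proof}
The ratio $\mathcal R=\langle w|\Phi|^2\rangle/\langle wq^2\rangle$ does not change when $w$ or $q$ is multiplied by a positive number. It therefore suffices to achieve $\mathcal R>\lambda^2$.

The function $S(z)=(1+z^2)/(1-z^2)$ has positive real part in the unit disk and is purely imaginary on $\T\setminus\{\pm1\}$. Let $0<a<b<(1+a)/2$ and $0<s<1$, put $S_s(z)=S(sz)$, and define on $\T$
\[
 w=\re S_s^a,\qquad q=\frac{\re S_s^b}{\re S_s^a}.
\]
Then $w\ge\cos(\pi a/2)|S_s|^a>0$. Both functions are smooth and invariant under $z\mapsto-z$ and $z\mapsto\bar z$, so they are absolutely convergent series in $T_0,T_2,T_4,\ldots$. Moreover, $\hat w=S_s^a$ and $\widehat{qw}=S_s^b$.

Both $w|\Phi|^2$ and $wq^2$ are at most $|S_s|^{2b-a}/\cos(\pi a/2)$. We have $0<2b-a<1$ and $|1-s^2z^2|\ge s|1-z^2|$ on $\T$, so dominated convergence applies as $s\to1$ and gives
\[
 \langle w|\Phi|^2\rangle\to\cos(\pi a/2)\,\langle|S|^{2b-a}\rangle,\qquad
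 \langle wq^2\rangle\to\frac{\cos^2(\pi b/2)}{\cos(\pi a/2)}\,\langle|S|^{2b-a}\rangle.
\]
Hence $\sqrt{\mathcal R}\to\cos(\pi a/2)/\cos(\pi b/2)$. As $b\to(1+a)/2$, this limit tends to
\[
 \frac{\sin(\pi(1-a)/2)}{\sin(\pi(1-a)/4)}=2\cos\frac{\pi(1-a)}4,
\]
which tends to $2$ as $a\to1$. Fix $a,b,s$ with $\mathcal R>\lambda^2$.

Now truncate the Chebyshev series of $w$ and $q$. The coefficient sequences of the truncations, and of their product, converge in $\ell^1$. Thus $w,q,\hat w,\widehat{qw}$ are approximated uniformly, and sufficiently long truncations retain $w>0$ and $\mathcal R>\lambda^2$.
\end{proof}

\begin{lemma}\label{lem:eta}
Let $\lambda,w,\Phi$ be as in Lemma~\ref{lem:cauchy}. There are an even real polynomial $\eta(z)$, with $\eta(0)>0$ and no zeros in $|z|\le1$, and a Laurent polynomial $t(z)$, with $|t|\le1$ on $\T$, such that
\[
 \mathcal I:=\gamma\,\Big|\Big\langle t\,\Phi\,\frac{z-z^{-1}}\eta\Big\rangle\Big|>2\lambda,
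 \qquad\text{where}\quad\gamma:=\Big\langle\frac{\tau^2}w\Big\rangle^{-1/2},\quad\tau(\theta):=\frac{|\sin\theta|}{|\eta(e^{\ii\theta})|}.
\]
\end{lemma}
\begin{proof}
The functional $\mathcal F(\tau)=\langle|\Phi|\tau\rangle/\langle\tau^2/w\rangle^{1/2}$ is continuous on the nonzero real functions in $L^2(\T)$, and $\mathcal F(w|\Phi|)=\langle w|\Phi|^2\rangle^{1/2}>\lambda$. Set
\[
 u_\delta=\frac{|\sin\theta|+\delta}{w|\Phi|+\delta},\qquad\delta>0.
\]
Then $|\sin\theta|/u_\delta\to w|\Phi|$ in $L^2$ as $\delta\to0$, so we can fix $\delta$ with $\mathcal F(|\sin\theta|/u_\delta)>\lambda$. The function $\log u_\delta$ is continuous and invariant under $z\mapsto-z$ and $z\mapsto\bar z$. It is therefore a uniform limit of functions $\re h(z)$ with even real polynomials $h$. Take such an $h$ with small error and let $\eta$ be a Taylor polynomial of $\exp h$ of high degree. Then $\eta$ has the stated properties, $|\eta|$ is uniformly close to $u_\delta$, and $\tau=|\sin\theta|/|\eta|$ satisfies $\mathcal F(\tau)>\lambda$.

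The function $\Psi=\Phi\,(z-z^{-1})/\eta$ has modulus $2|\Phi|\tau$ on $\T$, so $\gamma\langle|\Psi|\rangle=2\mathcal F(\tau)>2\lambda$. It remains to take for $t$ a Fej\'er mean of $\overline\Psi/|\Psi|$ of sufficiently high order.
\end{proof}

\begin{theorem}\label{thm:four}
Let $0<\lambda<2$. There are an integer $n$, a real tridiagonal $n\times n$ matrix $A$, and a polynomial $p$ such that, for $c=e_1$ and $k=n-1$,
\[
 \|p(A)c-U_kp(G_k)\tilde c\|_2>2\lambda\,\|p\|_{\calW(A)}>0.
\]
\end{theorem}
\begin{proof}
Take $w,q,\Phi,\eta,t,\tau,\gamma,\mathcal I$ from the two lemmas and let $\nu=\deg q$. Fix $\rho>1$ so close to $1$ that
\begin{equation}\label{eq:rho}
 \mathcal I>2\lambda\,\rho^{\nu+1}t_\rho,\qquad t_\rho:=\max_{|z|=1/\rho}|t(z)|.
\end{equation}
Let $\Gamma$ be the ellipse $x=(z+z^{-1})/2$, $|z|=1/\rho$. These objects remain fixed, and all limits below are taken as $n\to\infty$.

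\emph{Step 1: The eigenvalues.} Write $\eta(z)=\sum_j\eta_jz^j$. For $n>\deg\eta$, consider the polynomial of Bernstein--Szeg\H{o} type
\[
 \chi(x)=\sum_j\eta_jT_{n-j}(x)=\tfrac12\big(z^{-n}\eta(z)+z^n\eta(z^{-1})\big),\qquad x=\tfrac12(z+z^{-1}).
\]
It has degree $n$ and the parity of $n$. The polynomial $\eta$ has an analytic logarithm on the closed unit disk that is real on $[-1,1]$. Thus $\eta(e^{\ii\theta})=|\eta(e^{\ii\theta})|e^{\ii\varphi(\theta)}$ with a smooth function $\varphi$ satisfying $\varphi(0)=\varphi(\pi)=0$, and
\[
 \chi(\cos\theta)=|\eta(e^{\ii\theta})|\cos\big(n\theta-\varphi(\theta)\big).
\]
For $n>\max|\varphi'|$, the zeros of $\chi$ are therefore the $n$ distinct points $x_j=\cos\theta_j$, where $\theta_j\in(0,\pi)$ solves $n\theta_j-\varphi(\theta_j)=(j-\frac12)\pi$. They are symmetric about $0$ and satisfy, uniformly in $j$,
\begin{equation}\label{eq:nodes}
 \theta_j=\frac{j\pi}n+\mathcal O(n^{-1}),\qquad|\chi'(x_j)|=\frac{n-\varphi'(\theta_j)}{\tau(\theta_j)}.
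\end{equation}
In particular, $\frac1n\sum_ju(\theta_j)\to\frac1\pi\int_0^\pi u\dd\theta$ for continuous $u$, uniformly over equicontinuous families.

\emph{Step 2: The matrix.} Set $\omega_j=w(x_j)/\sum_iw(x_i)$. Since $\langle w\rangle=1$, we have $n\omega_j/w(x_j)\to1$ uniformly in $j$. Let $J$ be the real symmetric tridiagonal $n\times n$ matrix with positive subdiagonal whose spectral measure for the \emph{last} unit vector $e_n$ is $\sum_j\omega_j\delta_{x_j}$. This is the Jacobi matrix of that measure, with rows and columns in reverse order. The measure is symmetric, so $J$ has zero diagonal. Write $J=L+L^T$ with $L$ strictly lower triangular, and define
\[
 D=\diag(1,\rho,\ldots,\rho^{n-1}),\qquad A=DJD^{-1}=\rho L+\rho^{-1}L^T.
\]
Matrices of this form are known to have elliptical numerical ranges~\cite{BrownSpitkovsky}; we only need an inclusion. For $|\zeta|=1$, the matrix $\zeta L+\bar\zeta L^T$ is unitarily similar to $J$ and so has norm at most $1$. Hence $|u^*Lu|\le\frac12$ for every unit vector $u$. Since $u^*Au=\rho\,u^*Lu+\rho^{-1}\overline{u^*Lu}$, the set $\calW(A)$ lies in the closed region bounded by $\Gamma$.

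\emph{Step 3: The resolvent.} Let $R(x)=(xI-J)^{-1}$. By Cramer's rule, $e_n^TR(x)e_1=\gamma_n/\chi(x)$ with a constant $\gamma_n>0$. Let $u_j$ be a real unit eigenvector of $J$ for $x_j$. Then $(e_n^Tu_j)^2=\omega_j$, and comparing residues gives $(e_n^Tu_j)(e_1^Tu_j)=\gamma_n/\chi'(x_j)$. From $\sum_j(e_1^Tu_j)^2=1$ and~\eqref{eq:nodes}, we obtain
\begin{equation}\label{eq:gamma}
 \gamma_n^{-2}=\sum_j\frac1{\omega_j\chi'(x_j)^2}=\frac{1+o(1)}n\sum_j\frac{\tau(\theta_j)^2}{w(x_j)}\to\gamma^{-2}.
\end{equation}
Next, put $v=q(J)e_n$. Only the last $\nu+1$ entries of $v$ can be nonzero, and $\|v\|_2^2=\sum_j\omega_jq(x_j)^2\to\langle wq^2\rangle=1$. Therefore
\begin{equation}\label{eq:v}
 \|D^{-1}v\|_2\le\rho^{\nu+1-n}(1+o(1)).
\end{equation}
Applying~\eqref{eq:cauchy} to $qw$ and to $w$, and recalling that $\hat w$ has no zeros in the disk, we find that uniformly on $\Gamma$
\begin{equation}\label{eq:quotient}
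 \frac{v^TR(x)e_n}{e_n^TR(x)e_n}=\frac{\sum_j\omega_jq(x_j)/(x-x_j)}{\sum_j\omega_j/(x-x_j)}\to\Phi(z).
\end{equation}

\emph{Step 4: The polynomial.} The Laurent polynomial $z^{-n}t(z)+z^nt(z^{-1})$ is invariant under $z\mapsto z^{-1}$, so it is a polynomial $p$ in $x=(z+z^{-1})/2$. On $|z|=1/\rho$, its second term tends to zero, as does that of $\chi$. Together with Step~2 and the maximum principle, this gives
\begin{equation}\label{eq:p}
 \frac{p(x)}{\chi(x)}\to\frac{2t(z)}{\eta(z)}\quad\text{uniformly on }\Gamma,\qquad
 \|p\|_{\calW(A)}\le\rho^n\big(t_\rho+o(1)\big).
\end{equation}

\emph{Step 5: The error.} For $c=e_1$ and $k=n-1$, the Arnoldi basis consists of $e_1,\ldots,e_{n-1}$, and $G_k$ is the leading principal submatrix of $A$. Let $J'$ be the corresponding submatrix of $J$. The error then equals $D\xi$, where
\[
 \xi=p(J)e_1-\begin{bmatrix}p(J')e_1\\0\end{bmatrix}.
\]
For $x\notin[-1,1]$, block inversion gives
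\[
 R(x)-\begin{bmatrix}(xI-J')^{-1}&0\\0&0\end{bmatrix}=\frac{R(x)e_ne_n^TR(x)}{e_n^TR(x)e_n}.
\]
By Cauchy's formula,
\[
 v^T\xi=\frac1{2\pi\ii}\oint_\Gamma p(x)\,\frac{v^TR(x)e_n}{e_n^TR(x)e_n}\,\frac{\gamma_n}{\chi(x)}\dd x.
\]
We substitute $\mathrm dx=\frac12(z-z^{-1})\,\mathrm dz/z$ and use~\eqref{eq:gamma},~\eqref{eq:quotient}, and~\eqref{eq:p} to obtain
\[
 |v^T\xi|\to\gamma\,\bigg|\frac1{2\pi\ii}\oint_{|z|=1/\rho}t(z)\,\Phi(z)\,\frac{z-z^{-1}}{\eta(z)}\,\frac{\mathrm dz}z\bigg|=\mathcal I.
\]
The last equality holds because the integrand is analytic for $0<|z|\le1$, so that the contour can be moved to $\T$.

Finally, $|v^T\xi|\le\|D^{-1}v\|_2\|D\xi\|_2$. In particular, $D\xi\ne0$ for large $n$, which forces $\|p\|_{\calW(A)}>0$ by Lemma~\ref{lem:uni}. Combining~\eqref{eq:v},~\eqref{eq:p}, and~\eqref{eq:rho} yields
\[
 \liminf_{n\to\infty}\frac{\|D\xi\|_2}{\|p\|_{\calW(A)}}\ge\frac{\mathcal I}{\rho^{\nu+1}t_\rho}>2\lambda.
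\]
The claim thus holds for every sufficiently large $n$.
\end{proof}

\end{document}
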